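# Constrained Linear Regression with a Recycled Sketch: One New Row per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu showed that the Iterative Hessian Sketch (IHS) for constrained linear regression still converges when its independent sketches are replaced by a single one. A frozen sketch, however, does not behave like fresh ones. We ask how much of a sketch is used up by solving a convex program with it. For Gaussian sketches, the answer is essentially one row. A rank-two repair, using one new row, makes the sketch nearly as good as new for any adaptively chosen sequence of convex programs, even if it has far fewer rows than there are variables. As an application, we give a version of IHS that sketches once and multiplies the squared error by $(1+o(1))\delta/m$ per iteration, for every convex constraint. Here $m$ is the sketch size, and $\delta$ is at most the statistical dimension of the tangent cone. The guarantee extends down to the phase transition $m\approx\delta$, and the rate is attained on every cone.

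## 1 Introduction

Constrained linear regression is the problem
$$\min_{x\in\mathcal W} f(x)=\|Ax-b\|^2,$$
where $A\in\mathbb R^{n\times d}$ has rank $d$ and $\mathcal W$ is a nonempty closed convex set. Let $x^*$ be its solution.

Sketching is used in two ways to reach high precision. IHS (Pilanci and Wainwright 2016) draws a new sketch $SA$ in every iteration. The pwGradient method (Wang and Xu 2018) draws one sketch and freezes it. Freezing saves work, but the iterates then depend on the sketch and drift toward the directions that it distorts most. Even without constraints, the best constant step gives a squared-error factor of about $4d/m$ for a frozen Gaussian sketch with $m\gg d$ rows, against $d/m$ for fresh ones (Lacotte and Pilanci 2019).

This raises a question between the two extremes: *after a constrained subproblem has been solved, how much of the sketch must be replaced?* The solution is a nonlinear function of every entry, so one might expect that all of it must. Our contributions are as follows.

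| Method | Constraint | Rows sketched in total |
|---|---|---|
| IHS, $\rho<1/4$ | any convex | $O(T\delta_{\rm cone}/\rho)$ |
| pwGradient, best constant step | any convex | about $4d/\rho$ for small $\rho$ |
| Momentum or conjugate gradients | none | $(1+o(1))\,d/\rho$ |
| **RecycledIHS**, any $\rho<1$ | any convex | $(1+o(1))\,\delta/\rho$ |

*Table 1: Gaussian rows for $T$ iterations with squared-error factor $\rho$. The dimensions $\delta\le\delta_{\rm cone}\le d$ are defined in Section 3. The last line assumes $T\log(md)=o(\delta)$.*

- **One new row suffices.** We give a rank-two repair under which the answers to adaptively chosen convex programs have an explicitly bounded $\chi^2$-divergence from the answers given by fresh sketches (Theorem 1). For an event in a single round, the loss is much smaller (Theorem 2). No smoothness, strong convexity or lower bound on $m$ in terms of $d$ is needed. Both theorems fail for a frozen sketch after two rounds.
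- **The sharp rate holds for every convex constraint.** With the repair and a new relaxation step, IHS converges at rate $(1+o(1))\delta/m$ whenever $m\ge(1+\epsilon)\delta$ (Theorem 3). On every cone, this is the exact rate of the method (Theorem 4).

## 2 Related Work

Without constraints, momentum or conjugate gradients recover the rate $d/m$ from a frozen sketch (Ozaslan, Pilanci, and Arikan 2019; Lacotte and Pilanci 2019). This rate is asymptotically optimal among first-order methods preconditioned by a fixed Gaussian sketch (Lacotte and Pilanci 2020). These analyses write the error as a matrix polynomial applied to the initial error, which is not possible under general constraints.

For convex constraints, Pilanci and Wainwright (2016) bound the sketch size by a multiple of a squared Gaussian width. Making their estimate uniform over the error direction gives $O(\delta_{\rm cone}/\rho)$ rows for a frozen sketch as well. Over that argument, Theorem 3 gains the constant $1$, the exact threshold and the smaller dimension $\delta$. We do not know of such a result even for fresh sketches. Ma, Li, and Drineas (2026) prove advantages of fresh sketches for ridge regression with column sampling. Hardt and Woodruff (2013) show that fixed linear sketches fail under adaptive queries.

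The idea that a matrix-vector product exposes only one direction of a Gaussian matrix is due to the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). Lu (2021) uses it for simulation. An exact convex solve is not a fixed number of such products, and conditioning on its solution introduces a determinant. Jacobians of this kind are familiar from the Kac–Rice formula (Azaïs and Wschebor 2009) and from selective inference (Tian Harris et al. 2016). Celentano and Montanari (2021) and Zhang and Li (2026) analyze particular convex programs that share a Gaussian matrix. Our main task is to control the determinants accumulated by an arbitrary adaptive sequence.

We also use an auxiliary estimate, Lemma 7(ii), which is a density form of the convex Gaussian min-max theorem (Gordon 1988; Thrampoulidis, Oymak, and Hassibi 2015). We prove the form that we need.

## 3 Preliminaries

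Throughout, $m,d\ge2$, $H=A^TA$, vector norms are Euclidean, and $\hat s=s/\|s\|$. We write $\Pi_s=I-\hat s\hat s^T$.

### 3.1 Sketches and Convex Queries

A *Gaussian sketch* is $M=SA\in\mathbb R^{m\times d}$, where $S$ has independent $N(0,1)$ entries. Its rows are independent $N(0,H)$ vectors.

**Definition 1.** A *query* is a closed proper convex function $h:\mathbb R^d\to(-\infty,\infty]$. It defines the program
$$\min_s\ \tfrac12\|Ms\|^2+h(s).\tag{1}$$
The program is *regular* if it has a unique minimizer $s$ and $Ms\ne0$. Its *record* is then
$$r=(s,u,w),\qquad u=Ms/\|Ms\|,\qquad w=M^Tu.$$
Otherwise its record is the symbol $\dagger$.

### 3.2 Intrinsic Dimension

**Definition 2.** For $g\in\mathbb R^d$, let
$$\omega(g)=\sup_{x\in\mathcal W\setminus\{x^*\}}\frac{\langle g,H^{1/2}(x-x^*)\rangle_+}{\sqrt{f(x)-f(x^*)}},$$
with $\sup\emptyset=0$. Set $\delta=\mathbb E\,\omega(g)^2$ for $g\sim N(0,I_d)$.

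On $\mathcal W$ we have $f(x)-f(x^*)\ge\|A(x-x^*)\|^2$. Hence $\omega$ is 1-Lipschitz and $\delta\le\delta_{\rm cone}\le d$, where $\delta_{\rm cone}$ is the statistical dimension (Amelunxen et al. 2014) of the closed cone generated by $A(\mathcal W-x^*)$.

The gap between $\delta$ and $\delta_{\rm cone}$ can be large. For an active $\ell_2$ ball constraint with $A^T(Ax^*-b)=-\mu x^*$, we have
$$f(x)-f(x^*)\ge\|A(x-x^*)\|^2+\mu\|x-x^*\|^2.$$
Thus $\delta\le\operatorname{tr}H(H+\mu I)^{-1}$, while $\delta_{\rm cone}=d-\frac12$.

### 3.3 Standard Facts

**(F1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$. Each of its tails at distance $\tau$ from the mean has probability at most $e^{-\tau^2/2}$.

**(F2)** (Gordon 1988, combined with F1.) Let $\Sigma$ be a closed set of unit vectors with $\mathbb E\sup_{v\in\Sigma}\langle g,v\rangle\le\sqrt m-1-\tau$, where $\tau\ge0$. The kernel of a standard Gaussian $m\times d$ matrix meets $\Sigma$ with probability at most $e^{-\tau^2/2}$.

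**(F3)** (Janson 1997.) A polynomial $p$ of degree $k$ in $N$ standard Gaussian variables satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. By Hölder's inequality, $\|p\|_2\le3^k\|p\|_1$. The orthonormal Hermite polynomials satisfy Mehler's formula
$$\sum_{J}\theta^{|J|}\mathrm{He}_J(x)^2=(1-\theta^2)^{-N/2}e^{\theta\|x\|^2/(1+\theta)},\qquad 0<\theta<1.$$

**(F4)** (Rockafellar and Wets 1998, 7.4 and 7.31–7.33.) An increasing sequence of continuous functions epi-converges to its supremum. Suppose closed proper convex functions $\Phi_k$ epi-converge to a proper $\Phi$, and $s_k$ minimizes $\Phi_k$. Then every cluster point of $(s_k)$ minimizes $\Phi$. If $\Phi$ has a unique minimizer, then $s_k$ converges to it.

## 4 Recycling a Sketch

### 4.1 Main Idea

Solving (1) may involve all of $M$. Certifying the solution requires only $-M^TMs\in\partial h(s)$, which involves one column combination $Ms$ and one row combination $u^TM$. We redraw these two pieces and keep the rest.

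The part that we keep is not exactly Gaussian, because its density is multiplied by a determinant. That determinant has small moments, uniformly in $h$. It is also only quadratic along rank-one directions. These two properties lead to Theorems 1 and 2, respectively.

### 4.2 Algorithm

> **Algorithm 1: Repair$(M,s)$**
> 1. Set $u=Ms/\|Ms\|$.
> 2. Take a new sketch row $a\sim N(0,H)$ and an independent $\xi\sim N(0,I_m)$.
> 3. Return $M^+=\Pi_u\Big(M+\dfrac{\xi\,(Hs)^T}{\|As\|}\Big)+ua^T$.

The repair takes $O(\mathrm{nnz}(A)+md)$ time, whereas forming a new sketch takes $O(m\,\mathrm{nnz}(A))$. All new rows can be computed along with the original sketch.

Consider the following interaction, starting from a Gaussian sketch $M_0$. In round $t=0,1,\dots$, a user chooses a query as a measurable function of the earlier records, and receives its record $r_t$ for the matrix $M_t$. The user may know $A$. We compare two laws:

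- Under $\mathbb Q$, each $M_t$ is a fresh sketch.
- Under $\mathbb P$, $M_{t+1}=\mathrm{Repair}(M_t,s_t)$. If $r_t=\dagger$, a fresh sketch is drawn instead.

Let
$$\Lambda=\sum_{j=\max(1,m-d+1)}^{m-1}\frac1j.$$
Then $\Lambda\le1+\ln m$ always, and $\Lambda\le d/(m-d)$ if $m>d$.

**Theorem 1.** For every user, the laws of $(r_0,\dots,r_{T-1})$ satisfy
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le e^{2T^2\Lambda}.$$
In particular, $\mathbb P(E)\le e^{T^2\Lambda}\sqrt{\mathbb Q(E)}$ for every event $E$ determined by these records.

Thus any guarantee for fresh sketches with a sufficiently small failure probability carries over to recycled ones. If $m\gg T^2d$, the two runs are even close in total variation.

**Remark 1.** No such bound holds for a frozen sketch with $m<d$. First ask $h(s)=\frac\mu2\|As\|^2-\langle v,s\rangle$ with $v\ne0$. As $\mu\to0$, the answer satisfies $\|Ms\|/\|As\|\to0$ almost surely. Then ask the indicator function of $\{s\}$. The second record shows $\|Ms\|\le\epsilon\|As\|$ with probability tending to one. For a fresh sketch, this probability is $O(\epsilon^m)$.

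### 4.3 Further Reducing the Dependence on the Number of Rounds

Convergence proofs usually exclude one bad event per round. For such events, the exponent is linear in the number of rounds.

**Theorem 2.** Let $t\le m$, and let $E$ be determined by $r_0,\dots,r_t$. If $\mathbb Q(E\mid r_0,\dots,r_{t-1})\le\beta$ almost surely, then
$$\mathbb P(E)\le(15md)^{5t}\sqrt\beta.$$

A per-round failure probability of $e^{-\Omega(m)}$ therefore stays exponentially small for $\Omega(m/\log(md))$ rounds.

## 5 Iterative Hessian Sketch at the Sharp Rate

We now add the repair to IHS. We also scale each step by the factor by which the sketch distorts its length.

> **Algorithm 2: RecycledIHS$(A,b,x_0,m,T,\eta)$**
> 1. Compute one Gaussian sketch with $m+T$ rows. Let $M$ be the first $m$ rows, and keep the others for the repairs.
> 2. For $t=0,\dots,T-1$:
>    - Solve $y_{t+1}=\arg\min_{y\in\mathcal W}\ \frac1{2m}\|M(y-x_t)\|^2+\eta\langle A^T(Ax_t-b),y\rangle$. If this program is not regular, stop and set all later $x$'s and $y$'s to $x_t$.
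>    - Set $s=y_{t+1}-x_t$ and $c=\dfrac{\|Ms\|}{\sqrt m\,\|As\|}$.
>    - Set $x_{t+1}=x_t+cs$ and $M\leftarrow\mathrm{Repair}(M,s)$.
> 3. Return $y_T$.

The subproblem is (1) in the variable $s=y-x_t$. Its solutions $y_t$ are feasible, although the $x_t$ need not be. The vector $Hs$ serves both the repair and the gradient update. Each iteration therefore multiplies once by $A$ and once by $A^T$, as pwGradient does.

**Theorem 3.** Let $\rho,\alpha\in(0,1)$ and
$$\tau^2=4\min\{5T\ln(15md),\ T^2\Lambda+\ln(4Tm)\}+4\ln(1/\alpha).$$
Suppose $m\ge(\sqrt\delta+2\tau)^2/\rho$, and set $\eta=1-\rho+\tau^2/m$. For every $x_0$, with probability at least $1-\alpha$, all $t<T$ satisfy $y_{t+1}\in\mathcal W$ and
$$\|A(x_{t+1}-x^*)\|^2\le\rho\,\|A(x_t-x^*)\|^2,$$
$$f(y_{t+1})-f(x^*)\le\frac{17\rho^{t+1}}{(1-\rho)^2}\,\|A(x_0-x^*)\|^2.$$
The same holds if fresh sketches replace the repairs.

**Theorem 4.** In the setting of Theorem 3, let $\mathcal W$ be any closed convex cone and let $b=0$, so that $\delta=\delta_{\rm cone}$. Put $\rho_-=(\sqrt\delta-2\tau)_+^2/m$. With probability at least $1-\alpha$, the conclusions of Theorem 3 hold and, for all $t<T$,
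$$\|A(x_{t+1}-x^*)\|^2\ge\Big(\rho_--\frac{4(\rho-\rho_-)}{1-\rho}\Big)\|A(x_t-x^*)\|^2.$$

Suppose $\tau^2=o(\delta)$ and $m\ge(1+\epsilon)\delta$ for a fixed $\epsilon>0$, and take the smallest admissible $\rho$. Then both the upper and the lower factor are $(1+o(1))\delta/m$. For $\mathcal W=\mathbb R^d$, this is the rate $d/m$ of the optimal unconstrained methods.

The threshold $m\approx\delta$ is inherent in the subproblem. In the setting of Theorem 4, suppose instead that $m\le(1-\epsilon)\delta$ and $\delta$ is large. With high probability, the sketch annihilates a nonzero $v\in\mathcal W$ (Amelunxen et al. 2014). The subproblem is then unbounded at every $x$ with $\langle Ax,Av\rangle<0$.

## 6 Conclusion

A convex solve uses up essentially one row of a Gaussian sketch. Replacing that row, and redrawing the image of the solution, lets $m+T$ rows do the work of $mT$. It also gives the rate $\delta/m$ under arbitrary convex constraints.

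The results assume Gaussian sketches and exact subproblem solutions. They concern sketch size and iteration count, and do not improve the asymptotic running time available from large sparse sketches. We have not optimized the constants in $\tau$ or run experiments.

## Appendix

We change variables by $s\mapsto H^{1/2}s$ and $G=MH^{-1/2}$. A fresh $G$ then has the standard Gaussian law $\gamma$, and the repair becomes
$$G^+=G_0+\Pi_u\xi\hat s^T+ua^T,\qquad G_0=\Pi_uG=\Pi_uG\Pi_s,\tag{2}$$
with $a\sim N(0,I_d)$. The three terms lie in orthogonal subspaces that together span $\mathbb R^{m\times d}$. The last two terms are standard Gaussian on their subspaces. Moreover,
$$G=uw^T+G_0=uw^T+\Pi_uG^+\Pi_s.\tag{3}$$

Regular records lie in $\mathcal R=\{(s,u,w):\|u\|=1,\ \langle w,s\rangle>0\}$. We regard $\bar{\mathcal R}=\mathcal R\cup\{\dagger\}$ as its one-point compactification.

### A. One Round

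**Lemma 5.** Fix a query $h$ and let $G\sim\gamma$.

(i) Almost surely, if (1) has a minimizer with $Gs\ne0$, then it is regular.

(ii) There are smooth strongly convex queries $h_k$, each almost surely regular, whose records converge almost surely in $\bar{\mathcal R}$ to the record of $h$.

*Proof.* (i) For every large integer $N$, the function
$$V_N(G)=\min_{\|s\|\le N}\ \tfrac12\|Gs\|^2+h(s)$$
is locally Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, each minimizer $s$ gives a smooth majorant touching $V_N$, so $\nabla V_N=(Gs)s^T$. All minimizers share the same $Gs$, by strict convexity of the squared norm. If $Gs\ne0$, the gradient therefore determines $s$. Any two global minimizers lie in a common ball, which proves (i).

(ii) The Moreau envelopes $\min_y\{h(y)+\frac k2\|y-s\|^2\}$ increase to $h$ and have $k$-Lipschitz gradients. Convolve the $k$-th envelope with a smooth symmetric density supported in the ball of radius $1/k$. This changes it by at most $1/(2k)$. Then add $\|s\|^2/k$ and a linear term of slope at most $1/k$, chosen so that the resulting $h_k$ has $\nabla h_k(0)\ne0$.

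Let $s_k$ solve the program for $h_k$. If $Gs_k=0$, then $s_k$ is the fixed nonzero minimizer of $h_k$, so this event has probability zero.

The modifications tend to zero locally uniformly, so the objectives epi-converge and (F4) applies. If the program for $h$ is regular, the records converge to its record. Conversely, any cluster point in $\mathcal R$ gives a minimizer with $\|Gs\|=\langle w,s\rangle>0$. By (i), there is almost surely no such cluster point in the irregular case, and the records then tend to $\dagger$. ∎

A polynomial $L$ on $\mathbb R^{m\times d}$ has *rank-one degree* at most $k$ if $\theta\mapsto L(G+\theta X)$ has degree at most $k$ for every $G$ and every rank-one $X$. Such polynomials have degree at most $k$ in each entry, so they form a finite-dimensional space. Rank-one degree is subadditive under products. It does not increase under a substitution $G\mapsto uw^T+\Pi_uG\Pi_s$.

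Let $\mathcal D$ be the set of nonnegative polynomials $D$ of rank-one degree at most $2$ such that
$$\int D\,d\gamma=1,\qquad \|D\|_{L^\lambda(\gamma)}\le e^{(\lambda-1)\Lambda}\quad\text{for all integers }\lambda\ge2.$$
This set is compact and convex, and it contains the constant $1$.

**Lemma 6.** Fix unit vectors $u,\hat s$ and a matrix $C\succ0$. Let $\Delta(G)=\det(G_0^TG_0+C)$, where $G_0=\Pi_uG\Pi_s$. Then $\Delta/\mathbb E_\gamma\Delta\in\mathcal D$. Moreover, for every $\theta>0$,
$$\mathbb E_\gamma\Delta\le(m-1)!\,e^\theta\theta^{1-m}\det(\theta\Pi_s+C).\tag{4}$$

*Proof.* By Cauchy–Binet, $\Delta$ is the sum of the squared maximal minors of $G_0$ stacked on $C^{1/2}$. Each minor is affine along rank-one directions, so $\Delta$ has rank-one degree at most $2$.

Let $\kappa_1,\dots,\kappa_{d-1}$ be the eigenvalues of $\Pi_sC^{-1}\Pi_s$ on $s^\perp$, and let $\kappa_I=\prod_{i\in I}\kappa_i$. Let $Z$ be a standard Gaussian $(m-1)\times(d-1)$ matrix, with column submatrices $Z_I$. Rotation invariance and expansion in principal minors give
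$$\Delta\overset{d}{=}\det C\sum_I\kappa_I\det(Z_I^TZ_I),\qquad \det(\theta\Pi_s+C)=\det C\sum_I\kappa_I\theta^{|I|}.$$

If $|I|\ge m$, then $\det(Z_I^TZ_I)=0$. If $|I|=k\le m-1$, Gram–Schmidt shows that it is a product of independent variables $\chi^2_{m-1},\dots,\chi^2_{m-k}$. Since
$$\mathbb E(\chi_j^2/j)^\lambda=\prod_{i=0}^{\lambda-1}(1+2i/j)\le e^{\lambda(\lambda-1)/j},$$
each term has $L^\lambda$ norm at most $e^{(\lambda-1)\Lambda}$ times its mean. Minkowski's inequality gives the same bound for the sum.

Finally,
$$\mathbb E\det(Z_I^TZ_I)=\frac{(m-1)!}{(m-1-k)!}\le(m-1)!\,e^\theta\theta^{k+1-m},$$
because $\theta^j/j!\le e^\theta$. Summing over $I$ proves (4). ∎

**Lemma 7.** Fix a query $h$ and let $G\sim\gamma$.

(i) Conditionally on the record $r$, the matrix $G^+$ has a density $D_r\in\mathcal D$ with respect to $\gamma$.

(ii) For a regular record, put $g=\sqrt m\,\hat s-w$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. For every Borel set $E$,
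$$\Pr(r\ne\dagger,\ g\in E)\le2\sqrt{\pi m}\int_E\varphi.$$

*Proof.* In Steps 1 and 2, $h$ is one of the smooth queries of Lemma 5(ii).

*Step 1: the joint law of the solution and the matrix.* For a fixed $s\ne0$, define $u,w,G_0$ from $G$ as above. Put
$$\chi=\langle w,\hat s\rangle=\|G\hat s\|,\qquad \sigma=\langle w,s\rangle.$$
The vector $u$ is uniform on the sphere. Given $u$, the matrix $G_0$ is standard Gaussian on its subspace. The vector $w$ is independent of $(u,G_0)$ and has density
$$a_m\chi^{m-1}\varphi(w)\quad\text{on }\{\chi>0\},\qquad a_m=\sqrt{2\pi}\,2^{1-m/2}/\Gamma(m/2).$$
The map $w\mapsto G^TGs=\langle w,s\rangle w$ is a diffeomorphism of this half-space, with Jacobian $\det(\sigma I+ws^T)=2\sigma^d$.

For each $G$, the map $\Psi_G(s)=G^TGs+\nabla h(s)$ is a diffeomorphism of $\mathbb R^d$. Let $\psi$ be continuous with compact support in $\{(s,G):Gs\ne0\}$, and let $k_\epsilon$ be an approximate identity. Changing variables gives
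$$\int k_\epsilon(v)\,\psi(\Psi_G^{-1}(v),G)\,dv=\int k_\epsilon(\Psi_G(s))\,\psi(s,G)\det(G^TG+\nabla^2h(s))\,ds.$$
Take expectations and let $\epsilon\to0$. The left side converges by bounded convergence. On the right, use $(G^TGs,u,G_0)$ as coordinates for $G$. After averaging over $u$ and $G_0$, the factor multiplying $k_\epsilon$ is continuous and compactly supported. We obtain
$$\mathbb E\,\psi(\Psi_G^{-1}(0),G)=\int_\Omega\frac{a_m\chi^{m-1}\varphi(w)}{2\sigma^d}\,\mathbb E_{u,G_0}\big[\psi(s,uw^T+G_0)\det(G_0^TG_0+C)\big]\,ds.\tag{5}$$
Here $\Omega=\{s:\langle\nabla h(s),s\rangle<0\}$, and the other quantities are now functions of $s$:
$$\sigma=\sqrt{-\langle\nabla h(s),s\rangle},\quad w=-\nabla h(s)/\sigma,\quad\chi=\sigma/\|s\|,\quad C=ww^T+\nabla^2h(s).$$

By (5), the law of $G_0$ given the record is its Gaussian law reweighted by $\det(G_0^TG_0+C)$. Equation (2) and Lemma 6 now give (i).

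*Step 2: the law of $g$.* Differentiating $g(s)=\sqrt m\,\hat s-w(s)$ gives
$$\sigma\frac{\partial g}{\partial s}=\sqrt m\chi\,\Pi_s+\nabla^2h+\tfrac12ww^T-\frac{w\hat s^T\nabla^2h}{2\chi}=\Big(I-\frac{w\hat s^T}{2\chi}\Big)(\sqrt m\chi\,\Pi_s+C).$$
The first factor has determinant $\frac12$. Also, $\varphi(w)=\varphi(g)e^{m/2-\sqrt m\chi}$. Apply (4) with $\theta=\sqrt m\chi$ in (5). The density of the solution is then at most
$$a_m(m-1)!\,e^{m/2}m^{(1-m)/2}\ \varphi(g(s))\,\Big|\det\frac{\partial g}{\partial s}\Big|.$$
The remainder in Stirling's formula is decreasing, so
$$\Gamma(m)/\Gamma(m/2)\le m^{m/2}2^{(m-1)/2}e^{-m/2}.$$
The constant in front is therefore at most $2\sqrt{\pi m}$.

The map $s\mapsto g(s)$ is injective on $\Omega$. Indeed, if $g(s)=g$, then the strictly convex function
$$s'\mapsto\tfrac12\big(\sqrt m\|s'\|-\langle g,s'\rangle\big)_+^2+h(s')$$
has gradient $\sigma w+\nabla h(s)=0$ at $s$. A change of variables now proves (ii).

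*Step 3: general queries.* Take the queries $h_k$ of Lemma 5, with records $r^{(k)}$. For open $E$, (ii) passes to the limit by Fatou's lemma. Outer regularity extends it to Borel sets.

For (i), let $D^{(k)}\in\mathcal D$ be the conditional density given $r^{(k)}$. The pairs $(r^{(k)},D^{(k)})$ lie in the compact space $\bar{\mathcal R}\times\mathcal D$, so a subsequence converges in law to some $(r,D)$. On $\mathcal R$, the repair is continuous in the record. Hence, for every continuous $\psi$ with compact support in $\mathcal R\times\mathbb R^{m\times d}$,
$$\mathbb E\,\psi(r,G^+)=\mathbb E\int\psi(r,G')D(G')\,d\gamma(G').$$
For regular $r$, we may thus take $D_r=\mathbb E[D\mid r]$, which lies in $\mathcal D$ by convexity. For $r=\dagger$, the next matrix is fresh and $D_\dagger=1$. ∎

### B. Many Rounds

Let $P_t$ and $Q_t$ be the laws of $(r_0,\dots,r_{t-1},G_t)$ under $\mathbb P$ and $\mathbb Q$. We write $P_t\phi$ for the integral of $\phi$. Let $K_t$ be the Markov kernel of one round followed by a repair, so that $P_{t+1}=P_tK_t$.

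Under $Q_t$, the matrix $G_t$ is independent of the earlier records. By Lemma 7(i), $Q_tK_t$ has a density with respect to $Q_{t+1}$ that belongs to $\mathcal D$ when the records are fixed.

**Proof of Theorem 1.** Put $p_t=1+t/T$. We show by induction that
$$P_t\phi\le e^{tT\Lambda}(Q_t\phi^{p_t})^{1/p_t}\qquad\text{for all }\phi\ge0.$$
This is clear for $t=0$. For the inductive step, let $\lambda=T+t+1$, so that $p_t\lambda/(\lambda-1)=p_{t+1}$ and $(\lambda-1)/p_t=T$. The inductive hypothesis, Jensen's inequality and Hölder's inequality give
$$P_{t+1}\phi\le e^{tT\Lambda}\big(Q_tK_t(\phi^{p_t})\big)^{1/p_t}\le e^{tT\Lambda}\,e^{(\lambda-1)\Lambda/p_t}\,(Q_{t+1}\phi^{p_{t+1}})^{1/p_{t+1}},$$
as required.

Since $p_T=2$, duality shows that $L_T=dP_T/dQ_T$ exists and satisfies
$$Q_TL_T^2\le e^{2T^2\Lambda}.\tag{6}$$
Integrating out $G_T$ can only decrease the second moment. The bound for events follows from Cauchy–Schwarz. ∎

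**Lemma 8.** Let $L\ge0$ have rank-one degree at most $k$, where $k\ge1$. For unit vectors $u,\hat s$ and any $w\in\mathbb R^d$,
$$\mathbb E_\gamma L(uw^T+\Pi_uG\Pi_s)\le B^k\,\mathbb E_\gamma L,\qquad B=15(m+d+\|w\|^2).$$

*Proof.* Let
$$p(a,\xi)=\mathbb E_\gamma L(\Pi_uG\Pi_s+\Pi_u\xi\hat s^T+ua^T).$$
This is a nonnegative polynomial of degree at most $k$ in each of $a$ and $\xi$. Its Gaussian mean is $\mathbb E_\gamma L$, so (F3) gives $\|p\|_2\le9^k\,\mathbb E_\gamma L$.

Expand $p$ in Hermite polynomials. Apply Cauchy–Schwarz and then Mehler's formula with $\theta=1/(m+d+\|w\|^2)$:
$$p(w,0)^2\le\|p\|_2^2\,\theta^{-2k}(1-\theta^2)^{-(m+d)/2}e^{\theta\|w\|^2}\le e\,\theta^{-2k}\|p\|_2^2.$$
Since $9\sqrt e<15$, the lemma follows. ∎

**Proof of Theorem 2.** The case $t=0$ is trivial, so let $1\le t\le m$.

First, $L_t$ is a polynomial in $G_t$ of rank-one degree at most $2t$. Indeed, $L_0=1$, and after a regular record, (3) gives
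$$L_{j+1}(G^+)=L_j(uw^T+\Pi_uG^+\Pi_s)\,D_{r_j}(G^+).$$
After the record $\dagger$, the function $L_{j+1}$ is constant in $G^+$.

Fix the earlier records, and write $L=L_t$ and $\lambda=t+1$. We claim that, for $G\sim\gamma$, every query and every Borel $\psi:\bar{\mathcal R}\to[0,1]$,
$$\mathbb E[L(G)\psi(r)]\le(165md)^{2t}e^{t\Lambda}\,(\mathbb EL)^{1-2/\lambda}(\mathbb EL^2)^{1/\lambda}\,(\mathbb E\psi(r)^2)^{1/2}.\tag{7}$$

Suppose first that the query is almost surely regular. Let $\tilde L(G')=L(uw^T+\Pi_uG'\Pi_s)$. By (3), Lemma 7(i) and Hölder's inequality,
$$\mathbb E[L(G)\mid r]=\int\tilde LD_r\,d\gamma\le\Big(\int\tilde L\,d\gamma\Big)^{1-2/\lambda}\Big(\int\tilde L^2d\gamma\Big)^{1/\lambda}e^{t\Lambda}.$$
Lemma 8, applied to $L$ and to $L^2$, bounds this by
$$B^{2t}e^{t\Lambda}(\mathbb EL)^{1-2/\lambda}(\mathbb EL^2)^{1/\lambda}.$$
Since $\|w\|^2\le\|G\|_F^2\sim\chi^2_{md}$, we have
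$$\|B\|_{L^{4t}}\le15(m+d+md+8t)\le165md.$$
Cauchy–Schwarz now gives (7).

For a general query and continuous $\psi$, inequality (7) passes to the limit in Lemma 5(ii) by dominated convergence. It extends to Borel $\psi$ by approximation with continuous functions.

Take $\psi$ to be the indicator of the section of $E$, so that $\mathbb E\psi(r)^2\le\beta$. Average (7) over the earlier records under $\mathbb Q$. Hölder's inequality, $Q_tL_t=1$ and (6) yield
$$\mathbb P(E)\le(165md)^{2t}e^{t\Lambda}e^{2t^2\Lambda/\lambda}\sqrt\beta\le(165md)^{2t}(em)^{3t}\sqrt\beta\le(15md)^{5t}\sqrt\beta.\qquad∎$$

### C. Details on RecycledIHS

Use the coordinates $H^{1/2}(x-x^*)$. Then $0\in\mathcal W$, and the objective gap is
$$F(y)=\|y\|^2+2\langle\ell,y\rangle,$$
where $\langle\ell,y\rangle\ge0$ on $\mathcal W$. Write $x$ for the current iterate, $y=x+s$ for the subproblem solution, and $x^+=x+cs$. Optimality of $y$ means
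$$\big\langle\tfrac1mG^TGs+\eta(x+\ell),\ v-y\big\rangle\ge0\qquad\text{for all }v\in\mathcal W.\tag{8}$$
Put $\rho_0=1-\eta=\rho-\tau^2/m$. The hypotheses imply $\tau\ge2$ and $m\rho_0\ge(\sqrt\delta+\tau)^2$.

If $x=0$, then $s=0$ is a minimizer and the algorithm stops at $x^*$. Call a round with $x\ne0$ *good* if it is regular and $g=\sqrt m\,\hat s-w$ satisfies
$$\sqrt\delta-2\tau\le\omega(g)\le\sqrt\delta+\tau,\qquad|\langle g,\hat x\rangle|\le\tau.\tag{9}$$
Any other round with $x\neq0$ is *bad*.

**Lemma 9.** For fixed $x\ne0$ and a fresh sketch, the round is bad with probability at most $16\sqrt m\,e^{-\tau^2/2}$.

*Proof.* By (F1), the Gaussian mean of $\omega$ lies in $[\sqrt\delta-1,\sqrt\delta]$, and a standard Gaussian vector violates (9) with probability at most $4e^{-\tau^2/2}$. By Lemma 7(ii), the round is regular and bad with probability at most $8\sqrt{\pi m}\,e^{-\tau^2/2}$.

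It remains to bound the probability of irregularity. Let $\Sigma$ be the closed set of unit vectors $v$ such that
$$\langle g',v\rangle\le\omega(g')+|\langle g',\hat x\rangle|\qquad\text{for all }g'\in\mathbb R^d.$$
Its Gaussian width is at most $\sqrt\delta+1\le\sqrt m-1-\tau$. By (F2), $\ker G$ misses $\Sigma$ except with probability $e^{-\tau^2/2}$. Assume that it does.

Every unit recession direction $v$ of $\mathcal W$ lies in $\Sigma$, because $F(\theta v)/\theta^2\to1$ as $\theta\to\infty$. Hence the subproblem has bounded sublevel sets, and a minimizer $y$ exists.

Suppose $Gs=0$. Then (8) with $v=0$ gives $\langle x+\ell,y\rangle\le0$, so $\|s\|^2\ge F(y)+\|x\|^2>0$. For every $g'$,
$$\langle g',s\rangle\le\omega(g')\sqrt{F(y)}+|\langle g',x\rangle|\le\big(\omega(g')+|\langle g',\hat x\rangle|\big)\|s\|.$$
Thus $\hat s\in\Sigma\cap\ker G$, a contradiction. By Lemma 5(i), the round is almost surely regular on this event. Adding the two failure probabilities proves the lemma. ∎

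**Lemma 10.** In a good round,
$$\|x^+\|^2\le\rho\|x\|^2,\qquad F(y)\le17\rho\|x\|^2/\eta^2.$$

*Proof.* Let $\nu=\|s\|$, $z=\langle g,y\rangle/\sqrt m$ and $\zeta=\langle g,x\rangle/\sqrt m$. Since $\|Gs\|=\sqrt m\,c\nu=\langle w,s\rangle$ and $w=\sqrt m\,\hat s-g$, we have
$$\tfrac1mG^TGs=c\,(s-\nu g/\sqrt m),\qquad c\nu=\nu-z+\zeta.\tag{10}$$

Take $v=0$ in (8), and use
$$2\langle s,y\rangle=\|y\|^2+\nu^2-\|x\|^2,\qquad 2\langle x,y\rangle=\|y\|^2+\|x\|^2-\nu^2.$$
This gives
$$c\|y\|^2+\eta F(y)+(c-\eta)(\nu^2-\|x\|^2)\le2c\nu z.$$
Now substitute $\|x^+\|^2=(1-c)\|x\|^2+c\|y\|^2-c(1-c)\nu^2$, and eliminate $c$ using (10):
$$\|x^+\|^2+\eta F(y)\le\rho_0\|x\|^2+\zeta^2+(2\nu z-\rho_0\nu^2-z^2).\tag{11}$$

By (9), $\rho_0\|x\|^2+\zeta^2\le\rho\|x\|^2$. If $z\le0$, the last bracket in (11) is nonpositive, and both claims follow.

If $z>0$, then (9) gives $z^2\le\rho_0F(y)$. Completing the square in (11) yields
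$$\|x^+\|^2+\eta\Big(F(y)-\frac{z^2}{\rho_0}\Big)+\frac{(z-\rho_0\nu)^2}{\rho_0}\le\rho\|x\|^2.$$
All three terms on the left are nonnegative, which proves the first claim.

For the second claim, note that $\nu-z=\|x^+-x\|-\zeta\le3\|x\|$. Therefore
$$\eta z=(z-\rho_0\nu)+\rho_0(\nu-z)\le4\sqrt{\rho_0\rho}\,\|x\|.$$
It follows that $F(y)\le\rho\|x\|^2/\eta+z^2/\rho_0\le17\rho\|x\|^2/\eta^2$. ∎

**Proof of Theorem 3.** The iterates are functions of the records, so Algorithm 2 is a user in the sense of Section 4. If it stops early, let that user repeat its last query. By Lemma 9, under $\mathbb Q$ each round is bad with conditional probability at most $\beta=16\sqrt m\,e^{-\tau^2/2}$.

Theorem 1 bounds the $\mathbb P$-probability that some round is bad by
$$e^{T^2\Lambda}\sqrt{T\beta}\le4Tm\,e^{T^2\Lambda-\tau^2/4}.$$
This is at most $\alpha$ if the second term attains the minimum in the definition of $\tau$.

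If the first term attains it, then $T\le\tau^2\le m$. Theorem 2 bounds the same probability by
$$\sum_{t<T}(15md)^{5t}\sqrt\beta\le(15md)^{5T}e^{-\tau^2/4}=\alpha.$$

In either case $T\beta\le\alpha$, which covers fresh sketches. When no round is bad, Lemma 10 and $\eta\ge1-\rho$ give the theorem. ∎

**Proof of Theorem 4.** Here $\ell=0$, and $\omega(g)$ is the length of the projection of $g$ onto the cone $\mathcal W$. Consider a good round.

If $\omega(g)>0$, choose a unit vector $v_0\in\mathcal W$ with $\langle g,v_0\rangle=\omega(g)$, and take $v=y+v_0$ in (8). By (10),
$$\|cs+\eta x\|\ge c\nu\,\omega(g)/\sqrt m.$$
This is trivially true if $\omega(g)=0$. Since $cs=x^+-x$, condition (9) gives
$$\|x^+-\rho_0x\|^2\ge\rho_-\|x^+-x\|^2.$$
Using $\|x^+-x\|\le2\|x\|$, we conclude that
$$(1-\rho_0)\big(\|x^+\|^2-\rho_0\|x\|^2\big)=\|x^+-\rho_0x\|^2-\rho_0\|x^+-x\|^2\ge-4(\rho_0-\rho_-)\|x\|^2.$$
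The theorem follows from $\rho_-\le\rho_0\le\rho$. ∎
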